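# Precision Matrix Estimation of Returns in Non-linear Factor Models: Minimax Rates for Any Signal-to-Noise Ratio and More Assets than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper estimates the precision matrix of $J$ asset returns that depend on $d$ observed factors through unknown functions of smoothness $\beta$. The known spectral norm rate for this model is quadratic in $J$ and requires $J<n^{1/4}$, where $n$ is the sample size. We give an explicit estimator with a faster rate under weaker conditions, and a matching lower bound when $\beta\ge d/4$. For $J\ge n$, uniform consistency is possible exactly when each signal-to-noise eigenvalue is either $o(1)$ or of larger order than $J/n$. Weak signals produce a new nonparametric term in the rate. Non-linearity is costless at all signal strengths if and only if $\beta\ge d$.

## 1 Introduction

Minimum variance weights and maximal Sharpe ratios are functions of the precision matrix of asset returns. Three features of financial data make this matrix hard to estimate. Returns may respond non-linearly to risk factors, much of the factor signal is small relative to the noise, and the number of assets $J$ often exceeds the number of periods $n$.

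Caner and Daniele (2025), CD below, address the first two features with deep neural networks. Suppose there are $d$ observed factors, the response functions have smoothness $\beta$, and the error covariance matrix has at most $s$ nonzero entries per row. Their main theorem (Theorem 4) gives the spectral norm rate
$$J^2s\,\omega_n,\qquad \omega_n\asymp n^{-\beta/(2(\beta+d))}(\log n)^4. \tag{1}$$
It requires $J=n^b$ with $b<\beta/(4(\beta+d))$, and it requires the factor and error covariance matrices to commute.

In this paper we determine the best possible rate. Let $\Sigma^f$ and $\Sigma_u$ be the factor and error covariance matrices. Choose $0\le\kappa\le1\le\Lambda\le\infty$ so that $\Sigma_u^{-1}\Sigma^f$ has no eigenvalue in $(\kappa,\Lambda)$. The choice $\kappa=\Lambda=1$ is always allowed. For sub-Gaussian error vectors, $\beta\ge d/4$ and $3\le s\le J^a$ with $a<1/2$, the minimax rate is the smaller of one and
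$$s\sqrt{\frac{\log J}{n}}+\sqrt{\frac{J}{n\Lambda}}+\min\Big\{\kappa,\sqrt{\frac{\kappa J}{n}}+\rho\Big\},\qquad 
\rho=\min\Big\{\sqrt{\frac Jn},\ J^{\frac{2\beta+d}{4\beta+d}}n^{-\frac{4\beta}{4\beta+d}}\Big\}. \tag{2}$$

Our first contribution is an estimator that attains (2). It combines series regressions with eigenvalue thresholding. It does not use $s$, $\kappa$, $\Lambda$ or the exact value of $\beta\ge d/4$. The rank of $\Sigma^f$ is unrestricted, and so is the distribution of the factors on their bounded support.

The second contribution is the matching lower bound. For every $\beta$, the two bounds give a necessary and sufficient condition for consistency, which covers portfolios exponentially larger than the sample.

Third, we find the price of non-linearity. For $\beta\ge d$ the rate equals that of a factor model known to be linear. For every $\beta<d$ it can be polynomially slower. We also show that (2) fails for every $\beta<d/4$.

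Two earlier benchmarks already improve on (1). For bounded returns, the inequality of Rudelson (1999) gives the inverse sample covariance matrix the rate $\sqrt{J\log J/n}$. This needs $J<n$ and does not improve with the factor strength. Fan, Liao and Mincheva (2011) obtain $s\sqrt{\log J/n}$ for linear, observed, pervasive factors, and Fan, Liao and Mincheva (2013) treat latent pervasive factors at the extra cost $s/\sqrt J$. The latter result applies to a non-linear model when $\Sigma^f$ has fixed rank and its nonzero eigenvalues have order $J$. More recently, Caner, Capponi, Daniele and Stojnic (2026) prove row-wise consistency for $J>n$ in an exact linear factor model. They note that the non-linear theory remains confined to $J<n$.

The closest precedent for our estimator is Fan, Ke and Liao (2021), who apply principal components to series-fitted returns to estimate the loadings of a known number of factors. The other ingredients also have precedents:

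- Spectral thresholding is used by Bunea, She and Wegkamp (2011) and Koltchinskii, Lounici and Tsybakov (2016).
- Our rule for choosing the resolution is that of Lepski (1991).
- For $J=1$, the second expression in $\rho$ is the quadratic functional rate of Bickel and Ritov (1988). Its growth in $J$ reflects a second-order effect known from singular subspace estimation (Cai and Zhang, 2018).

Section 2 presents the model. Sections 3 and 4 estimate the error and factor covariance matrices. Section 5 contains the main theorem and its optimality. Section 6 treats additive models and Section 7 concludes. All proofs are in the Appendix.

## 2 The Model

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$Y_i=f_0(X_i)+u_i\in\mathbb R^J,\qquad X_i\in[-1,1]^d,$$
and $d$ is fixed. Put $\Sigma^f=\operatorname{cov}f_0(X_i)$, $\Sigma_u=Eu_iu_i'$ and $\Sigma_y=\Sigma^f+\Sigma_u$. Let $\mathbf Y=(Y_1,\dots,Y_n)$, a $J\times n$ matrix.

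We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue, and $\iota$ for a vector of ones. The relation $\pm F\preceq G$ means $-G\preceq F\preceq G$. Dependence on $n$ is usually suppressed.

### 2.1 Assumptions

Fix $\beta>0$, $M\ge2$ and $0<c_0\le1/2$.

**Assumption 1.** The pairs $(X_i,u_i)$ are iid, $Eu_i=0$, and $u_i$ is independent of $X_i$. Each $f_{0,j}$ has partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by $M$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**Assumption 2.** $\max_j\|u_{j,i}\|_{\psi_2}\le M$, $\lambda_J(\Sigma_u)\ge c_0$, and each row of $\Sigma_u$ has at most $s$ nonzero entries.

**Assumption 3.** $J\ge\log n$ and $\epsilon:=sw\to0$, where $w:=\max\{\sqrt{\log J/n},\,n^{-2\beta/d}\}$.

These assumptions hold in the setting of CD's main theorem. Their proofs also use a common bound on the returns and a lower bound on $\lambda_J(\Sigma_u)$. They state independence asset by asset, which we read as independence of the error vector.

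The next condition is optional and only removes logarithms.

**Assumption G.** $\|v'\Sigma_u^{-1/2}u_i\|_{\psi_2}\le M$ for every unit vector $v$.

Set $J_*=J$ when Assumption G is imposed and $J_*=J\log^3(nJ)$ otherwise. Define
$$\gamma=\frac{J_*}{n},\qquad K=(n^2J_*)^{d/(4\beta+d)},\qquad \rho=\frac{\sqrt{J_*\min(K,n)}}{n}.$$
For $J_*=J$ this is the $\rho$ in (2). Note that
$$\rho\le\sqrt\gamma,\qquad J_*K^{-2\beta/d}=\sqrt{J_*K}/n. \tag{3}$$

### 2.2 Series Approximation

Fix an integer $p\ge\lceil\beta\rceil-1$. Let $\mathcal V_l$ consist of the functions that are polynomials of degree at most $p$ on each of the $2^{ld}$ dyadic subcubes of $[-1,1]^d$. These spaces are nested and contain the constants. Taylor's theorem gives
$$\dim\mathcal V_l\le C2^{ld},\qquad \max_j\inf_{\pi\in\mathcal V_l}\sup_x|f_{0,j}(x)-\pi(x)|\le C2^{-l\beta}. \tag{4}$$
Let $H_l$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\pi(X_1),\dots,\pi(X_n))':\pi\in\mathcal V_l\}$, and let $\bar H=\iota\iota'/n$.

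Constants $C,c$ depend only on $\beta,d,p,M,c_0$ and on two tuning constants $a_1,a_2$. These are chosen sufficiently large, in that order, in terms of $d,p,M,c_0$. All $O_p$ statements are uniform over the distributions that satisfy the assumptions.

## 3 Covariance Matrix Estimate for the Errors

Let $l_0$ be the largest $l$ with $\dim\mathcal V_l\le n/2$, and put
$$\tilde\Sigma_u=\frac{\mathbf Y(I-H_{l_0})\mathbf Y'}{\operatorname{tr}(I-H_{l_0})}.$$
Following Bickel and Levina (2008), obtain $\hat\Sigma_u$ by setting to zero the entries of $\tilde\Sigma_u$ of modulus at most $a_1w$. If the result is not positive definite, set $\hat\Sigma_u=I$.

**Theorem 1.** Under Assumptions 1–3, $\|\hat\Sigma_u-\Sigma_u\|\le2a_1\epsilon$ with probability tending to one.

**Remarks on Theorem 1.**

1. The corresponding rate in CD is $s\omega_n$. Ours is $s\sqrt{\log J/n}$ whenever $\beta\ge d/4$. With up to four factors, this covers every integer $\beta$.
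2. The regression overfits deliberately, because the degrees of freedom correction removes the resulting bias. The term $n^{-2\beta/d}$ is familiar from scalar variance estimation (Cai, Levine and Wang, 2009).

## 4 Covariance Matrix Estimate for the Factor Component

Let $\bar l$ be the smallest $l$ with $2^{ld}\ge n$. Put $P_l=H_l-\bar H$ for $l<\bar l$, and $P_{\bar l}=I-\bar H$. These projections are nested. Their ranks satisfy $k_l\le CK_l$, where $K_l=\min(2^{ld},n)$. For $0\le l\le\bar l$ define
$$\hat\Sigma^f_l=\frac{\mathbf YP_l\mathbf Y'-k_l\hat\Sigma_u}{n},\qquad \hat A_l=\hat\Sigma_u^{-1/2}\hat\Sigma^f_l\hat\Sigma_u^{-1/2},\qquad \eta_l=\frac{\sqrt{J_*K_l}}{n}+\gamma.$$
Select
$$\hat l=\min\{l:\ \|\hat A_{l'}-\hat A_l\|\le a_2\eta_{l'}\text{ for all }l<l'\le\bar l\},$$
and write $\hat\Sigma^f=\hat\Sigma^f_{\hat l}$, $\hat A=\hat A_{\hat l}$ and $\eta=\rho+\gamma+\epsilon$.

**Theorem 2.** Under Assumptions 1–3, for every deterministic sequence $t>0$,
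$$\big\|(\Sigma^f+t\Sigma_u)^{-1/2}(\hat\Sigma^f-\Sigma^f)(\Sigma^f+t\Sigma_u)^{-1/2}\big\|=O_p\Big(\sqrt{\gamma/t}+\eta/t\Big).$$

**Remark on Theorem 2.** The absolute error in $\hat\Sigma^f$ is large in the directions of strong factors, but inversion damps those directions. The weighted norm keeps track of this. Different values of $t$ will control different parts of the spectrum.

## 5 Precision Matrix Estimate for the Returns

Let $\tau=a_2\eta_{\hat l}$. Form $\hat A^{Th}$ from $\hat A$ by keeping its eigenvectors and replacing each eigenvalue $x$ by $\max(x,-1/2)\,1\{|x|>\tau\}$. Our estimator is
$$\hat\Sigma_y^{-1}=\hat\Sigma_u^{-1/2}(I+\hat A^{Th})^{-1}\hat\Sigma_u^{-1/2}. \tag{5}$$

### 5.1 Signal-to-Noise Eigenvalues

A portfolio $v$ has signal-to-noise ratio $v'\Sigma^fv/v'\Sigma_uv$. The critical values of this ratio are the eigenvalues of
$$A=\Sigma_u^{-1/2}\Sigma^f\Sigma_u^{-1/2}.$$
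Let $0\le\kappa\le1\le\Lambda\le\infty$ be any numbers such that
$$A\text{ has no eigenvalue in }(\kappa,\Lambda), \tag{6}$$
and define
$$\Psi=\sqrt{\gamma/\Lambda}+\min\{\kappa,\ \sqrt{\kappa\gamma}+\rho\}.$$
Condition (6) excludes no model. For a given model, the best choice takes for $\kappa$ the largest eigenvalue not exceeding one, and for $\Lambda$ the smallest eigenvalue above one. These are read as $0$ and $\infty$ when no such eigenvalue exists.

### 5.2 Main Theorem

**Theorem 3.** Under Assumptions 1–3, for any $\kappa,\Lambda$ satisfying (6),
$$\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|=O_p\big(\min\{\epsilon,\sqrt\gamma\}+\Psi\big).$$

**Remarks on Theorem 3.**

1. The rate never exceeds $4\sqrt\gamma$. Under the conditions of CD's main theorem, it improves on (1) by a factor of order at least $J^{3/2}s\,n^{d/(2(\beta+d))}$.
2. Suppose Assumption G holds and $\beta\ge d/4$. If $\kappa=0$ and $\Lambda\asymp J$, the rate is $s\sqrt{\log J/n}$, as for linear pervasive factors. Then $J$ may grow like $\exp(n^b)$, $b<1$, for bounded $s$. For weaker factors with $\Lambda\asymp J^a$ and $\kappa\to0$, consistency holds when $J^{1-a}=o(n)$.
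3. If all signals vanish, so that $\Lambda=\infty$ and $\kappa\to0$, consistency needs no restriction on $J$ beyond Assumption 3. The rate of CD for this case is $J\omega_n$.

Part of the improvement is available for the deep learning estimator itself.

**Proposition 1.** Let Assumptions 1–2 hold and let $s\omega_n\to0$. Suppose that, as in Theorems 1 and 2 of CD,
$$\max_j\frac1n\sum_i[\hat f_j(X_i)-f_{0,j}(X_i)]^2=O_p(\omega_n^2),\qquad \|\hat\Sigma_u^{Th}-\Sigma_u\|=O_p(s\omega_n).$$
Their estimator inverts the sum of $\hat\Sigma_u^{Th}$ and the sample covariance matrix of the $\hat f(X_i)$. Its error is $O_p((\sqrt J+s)\omega_n)$.

### 5.3 Optimality

In this subsection $J_*=J$. Let $\mathcal P(s,\kappa,\Lambda)$ be the set of distributions satisfying Assumptions 1, 2, G and condition (6).

**Theorem 4.** For all $n\ge1$, $J\ge8$, $s\ge3$ and $0\le\kappa\le1\le\Lambda\le\infty$, every estimator $\tilde\Omega$ satisfies
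$$\sup_{\mathcal P(s,\kappa,\Lambda)}P\bigg(\|\tilde\Omega-\Sigma_y^{-1}\|\ge c\min\Big\{1,\ s\sqrt{\frac{\log(1+J/s^2)}{n}}+\Psi\Big\}\bigg)\ge\frac18.$$

**Corollary 1.** Let Assumption 3 hold and let $s\ge3$.

(i) Suppose $\beta\ge d/4$, and either $s\le J^a$ for a fixed $a<1/2$ or $s\ge\sqrt J$. Then (5) attains the minimax rate over $\mathcal P(s,\kappa,\Lambda)$, which is
$$\min\Big\{1,\ \min\big(s\sqrt{\log J/n},\sqrt{J/n}\big)+\Psi\Big\}.$$
For the remaining values of $s$, it is optimal up to a factor $\sqrt{\log J}$.

(ii) For every $\beta>0$, a uniformly consistent estimator exists if and only if
$$J/(n\Lambda)\to0\quad\text{and}\quad\min(\kappa,J/n)\to0.$$

(iii) If $\beta\ge d$, the term $\rho$ can be deleted from the rate in (i), which is then also the minimax rate of the submodel with linear $f_0$. If $\beta<d$, there are sequences $(J,s,\kappa,\Lambda)$ along which the full model is harder than the linear submodel by a power of $n$.

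The restriction on $\beta$ in part (i) cannot be removed.

**Proposition 2.** Let $\beta<d/4$. There are sequences $(J,s,\kappa,\Lambda)$ satisfying Assumption 3, with $s\le J^{1/3}$, along which (2) is $o(\sqrt{J/n})$ while the minimax rate is $\sqrt{J/n}$.

**Remarks on Theorem 4.**

1. To illustrate (iii), take $d=3$, $\beta=2$, $J\asymp\sqrt n$, $s=3$, $\Lambda=\infty$ and $\kappa=n^{-9/22}$. The minimax rate is $n^{-9/22}$, against $n^{-10/22}$ in the linear submodel.
2. The bound $\min(1,\sqrt{J/n})$ for $\kappa=\Lambda=1$ also holds with bounded errors, $\Sigma_u=I$ and $\|\Sigma^f\|=1$; see Step 1 of the proof. So no estimator is uniformly consistent for $J\ge n$ without information on the spectrum.

## 6 Additive Non-linear Factor Models

Suppose now that $f_{0,j}(x)=\sum_{m=1}^df_{j,m}(x_m)$, where each $f_{j,m}$ satisfies the univariate smoothness condition of Assumption 1. Take for $\mathcal V_l$ the sums of univariate piecewise polynomials on $2^l$ dyadic intervals.

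**Theorem 5.** In the additive model, Theorems 1–4 and Corollary 1 hold with $d$ replaced by $1$ in all exponents, tuning rules and conditions on $\beta$.

**Remark on Theorem 5.** For $\beta\ge1$, an additive model with any fixed number of factors has the rate of a linear model. The bound in Theorem 6(iii) of CD still carries the factor $J^2$.

## 7 Conclusions

For $\beta\ge d/4$ we have found the minimax spectral norm rate for the precision matrix in a non-linear factor model. More assets than observations can be handled exactly when the signal-to-noise eigenvalues avoid the range between order one and order $J/n$.

Three gaps remain. Without Assumption G the upper bound carries extra logarithms. For $s$ just below $\sqrt J$ the two bounds can differ by $\sqrt{\log J}$. For $\beta<d/4$ we do not claim that the term $sn^{-2\beta/d}$ is optimal. The scalar results of Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) suggest that the randomness of the factors can be used to reduce it.

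# Appendix

## A Proofs of the Upper Bounds

For a random matrix $F$, write $|F|_q=(E\|F\|^q)^{1/q}$. Besides symmetrization with independent signs $\varepsilon_i$, we use four published results.

**(HW)** *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). Let $\xi$ have independent centered coordinates with $\psi_2$ norm at most $2M$, and let $P$ be an orthogonal projection of rank $k$. Then $|\xi'P\xi-E\xi'P\xi|\le C(\sqrt{kx}+x)$ with probability at least $1-2e^{-x}$.

**(K)** *Noncommutative Khintchine inequality* of Lust-Piquard and Pisier (Pisier, 2003, Theorem 9.8.2). For fixed matrices $B_i$ and $q\ge2$, the $L^q$ norm of the Schatten $q$-norm of $\sum\varepsilon_iB_i$ is at most $C\sqrt q$ times the larger Schatten $q$-norm of $(\sum B_iB_i')^{1/2}$ and $(\sum B_i'B_i)^{1/2}$.

We use it in the following form. Put $v=\max(\|\sum B_iB_i'\|,\|\sum B_i'B_i\|)$, and suppose the ranges of the $B_i$ lie in one subspace of dimension at most $e^q$. Then the two sums have the same trace, which is at most $e^qv$. Hence $|\sum\varepsilon_iB_i|_q\le C\sqrt{qv}$.

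**(D)** *Decoupling* (de la Peña, 1992). For independent $z_i$, an independent copy $(\tilde z_i)$, matrix-valued kernels $h_{ij}$ and $q\ge1$,
$$\Big|\sum_{i\ne j}h_{ij}(z_i,z_j)\Big|_q\le C\Big|\sum_{i\ne j}h_{ij}(z_i,\tilde z_j)\Big|_q.$$

**(O)** *Ostrowski's theorem* (Horn and Johnson, 2013, Theorem 4.5.9). If $F$ is symmetric and $\frac12I\preceq OO'\preceq2I$, then $\lambda_k(OFO')=\theta_k\lambda_k(F)$ with $\theta_k\in[1/2,2]$.

**Proof of Theorem 1.** Condition on the factors. Let $Q=I-H_{l_0}$ and $n_0=\operatorname{tr}Q\ge n/2$. Let $\mathbf f_j,\mathbf u_j\in\mathbb R^n$ collect the function values and errors of asset $j$. Then
$$n_0(\tilde\Sigma_u)_{jk}=\mathbf u_j'Q\mathbf u_k+\mathbf f_j'Q\mathbf u_k+\mathbf u_j'Q\mathbf f_k+\mathbf f_j'Q\mathbf f_k.$$
Apply (HW) to $\mathbf u_j\pm\mathbf u_k$, and the sub-Gaussian tail bound to the middle terms. Since $\log J\le n$ eventually, the first three terms equal $n_0(\Sigma_u)_{jk}+O(\sqrt{n\log J})$ for all $j,k$, with probability at least $1-1/J$. By (4), the last term has modulus at most $Cn^{1-2\beta/d}$.

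Thus every entry of $\tilde\Sigma_u-\Sigma_u$ has modulus at most $a_1w$. Thresholding then recovers all zero entries, and leaves an error of at most $2a_1w$ in the others. The spectral norm of a symmetric matrix is bounded by its largest absolute row sum, here $2a_1\epsilon$. Positive definiteness follows from $\epsilon\to0$. **Q.E.D.**

The first lemma uses smoothness to remove the logarithm from the argument of Rudelson (1999).

**Lemma A.1.** Let $T$ be a fixed $J\times J$ matrix, $h=T(f_0-Ef_0(X_1))$ and $S_h=n^{-1}\sum_ih(X_i)h(X_i)'$. Let $\sigma^2\ge\|ES_h\|$ and $R^2=J\|T\|^2$. Then

(i) $E\|S_h-ES_h\|\le C(\sigma R/\sqrt n+R^2/n)$;

(ii) $E\|S_h\|\le C(2^{Ld}\sigma^2+2^{-L\beta}R^2/n)$ for every integer $L\ge0$.

**Proof of Lemma A.1.** By (4), there are $\pi_l\in\mathcal V_l^J$ with $\sup_x\|h(x)-\pi_l(x)\|\le CR2^{-l\beta}$. The values of $\pi_l$ span a subspace of $\mathbb R^J$ of dimension at most $\dim\mathcal V_l$.

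Let $N_0=I$, and let $N_l$ project onto the orthogonal complement of the values of $\pi_0,\dots,\pi_{l-1}$. Then $Q_l=N_l-N_{l+1}$ is a projection of rank at most $C2^{ld}$, and
$$\sup_x\|N_lh(x)\|\le R_l:=CR2^{-l\beta}.$$
Put $\Delta=S_h-ES_h$. We have
$$N_l\Delta N_l-N_{l+1}\Delta N_{l+1}=Q_l\Delta N_l+N_{l+1}\Delta Q_l,\qquad \|N_l\Delta N_l\|\le2R_l^2\to0.$$
Therefore $\|N_L\Delta N_L\|\le2\sum_{l\ge L}\|Q_l\Delta N_l\|$.

Symmetrize and apply (K) to $B_i=Q_lh(X_i)h(X_i)'N_l$. Here $v\le nR_l^2\|S_h\|$, and we may take $q\le C(l+1)$. Summing over $l$ gives
$$E\|N_L\Delta N_L\|\le C\sum_{l\ge L}\sqrt{l+1}\,R_l\sqrt{E\|S_h\|/n}\le C2^{-L\beta/2}R\sqrt{E\|S_h\|/n}. \tag{A.1}$$
For (i), take $L=0$, use $E\|S_h\|\le\sigma^2+E\|\Delta\|$, and solve for $E\|\Delta\|$. For (ii), positivity of $S_h$ gives
$$\|S_h\|\le2\operatorname{tr}[(I-N_L)S_h]+2\sigma^2+2\|N_L\Delta N_L\|.$$
The trace has mean at most $C2^{Ld}\sigma^2$. Insert (A.1) and solve for $E\|S_h\|$. **Q.E.D.**

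Let $Z$ be the $J\times n$ matrix with columns $z_i=\Sigma_u^{-1/2}u_i$.

**Lemma A.2.** Let $P$ be a fixed orthogonal projection of rank $k$ in $\mathbb R^n$. For large $n$, with probability at least $1-1/n$,
$$\|ZPZ'-kI\|\le C(\sqrt{kJ_*}+J_*).$$

**Proof of Lemma A.2.** Under Assumption G, apply (HW) with $x=5J$ to $Z'v$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^J$. The norm is at most twice the largest absolute quadratic form on the net. The failure probability is at most $2\cdot9^Je^{-5J}\le e^{-J}\le1/n$.

In general, let $q=\log(nJ)$ and $b=|\max_i\|z_i\||_{2q}$. Since $E\|z_i\|^2=J$ and $\|z_i\|^2\le c_0^{-1}\sum_ju_{j,i}^2$, we have $J\le b^2\le CqJ$.

*Step 1.* For fixed weights $0\le w_i\le\bar w$, put $x=|\sum w_i(z_iz_i'-I)|_q$. Symmetrization, (K) and the Cauchy–Schwarz inequality give $x\le Cb\sqrt{q\bar w}\,(\sum w_i+x)^{1/2}$. Hence
$$x\le C\Big(\sqrt{qb^2\bar w\textstyle\sum w_i}+qb^2\bar w\Big). \tag{A.2}$$

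*Step 2.* For a fixed $J\times n$ matrix $V$ with columns $v_i$, symmetrization and (K) give
$$|VZ'|_q\le C\sqrt q\Big(b\|V\|+\big|\textstyle\sum\|v_i\|^2z_iz_i'\big|_q^{1/2}\Big)\le Cqb\|V\|.$$
The last inequality uses (A.2) with $w_i=\|v_i\|^2$, $\bar w=\|V\|^2$ and $\sum w_i\le J\|V\|^2$.

*Step 3.* Split $P=P^{\rm d}+P^{\circ}$ into its diagonal and off-diagonal parts, and let $y=|ZPZ'-kI|_q$. By (A.2),
$$|ZP^{\rm d}Z'-kI|_q\le C(\sqrt{qb^2k}+qb^2).$$
Since $(P^{\rm d})^2\preceq P^{\rm d}$, we have $\|ZP^\circ\|\le\|ZPZ'\|^{1/2}+\|ZP^{\rm d}Z'\|^{1/2}$. By (D), and Step 2 applied conditionally on $Z$,
$$|ZP^\circ Z'|_q\le Cqb\,|ZP^\circ|_q\le Cqb\,(k+y+qb^2)^{1/2}.$$
Adding the two bounds and solving gives $y\le C(qb\sqrt k+q^2b^2)$. Now $q^2b^2\le CJ_*$, and by Markov's inequality the norm exceeds $ey$ with probability at most $e^{-q}\le1/n$. **Q.E.D.**

**Proof of Theorem 2.** Let $G$ have columns $g_i=\Sigma_u^{-1/2}(f_0(X_i)-Ef_0(X_1))$, so that $Eg_ig_i'=A$.

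*Step 1: an event of high probability.* If $\epsilon\le\sqrt\gamma$, let $l^*$ be the smallest $l$ with $2^{ld}\ge\min(K,n)$. Otherwise let $l^*=\bar l$. Then
$$\eta_{l^*}\le C\eta,\qquad n^{-1}\|G(I-\bar H-P_l)\|^2\le C\eta_l\quad\text{for }l\in\{l^*,\bar l\}. \tag{A.3}$$
Indeed, the matrix vanishes for $l=\bar l$. If $l^*<\bar l$, then $K\le K_{l^*}$, and (3)–(4) give the bound $CJK^{-2\beta/d}\le C\eta_{l^*}$.

Consider the projections $P=P_l$ for $l\le\bar l$, and $P=P_l-P_{l^*}$ for $l>l^*$. For each, let $\Pi$ project onto the range of $PG'$. Then $\operatorname{rank}\Pi\le J$ and $GP=G\Pi$. These $O(\log n)$ projections are independent of $Z$.

Let $\mathcal E$ be the event that the bound of Theorem 1 holds, and that the bound of Lemma A.2 holds for all these $P$ and $\Pi$. Then $P(\mathcal E)\to1$. From now on we work on $\mathcal E$, with $n$ large. In particular $\|Z\Pi\|^2\le CJ_*$.

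For such a $P$ of rank $k$, define
$$nW(P)=GPG'+(G\Pi Z'+Z\Pi G')+(ZPZ'-kI).$$
Since $\pm(G\Pi Z'+Z\Pi G')\preceq GPG'+Z\Pi Z'$,
$$-C\eta_lI\preceq W(P)\preceq\tfrac2nGPG'+C\eta_lI. \tag{A.4}$$
Put $O=\hat\Sigma_u^{-1/2}\Sigma_u^{1/2}$ and $\Xi=I-\Sigma_u^{-1/2}\hat\Sigma_u\Sigma_u^{-1/2}$. Because $P_l\iota=0$,
$$\hat A_l=O\Big[W(P_l)+\frac{k_l}{n}\Xi\Big]O',\qquad \|\Xi\|\le C\epsilon,\qquad \tfrac12I\preceq OO'\preceq2I. \tag{A.5}$$

*Step 2: fixed resolution.* Let $T=(A+tI)^{-1/2}$. Apply Lemma A.1(i) to the vectors $Tg_i$, with $\sigma=1$ and $R^2\le CJ/t$. Also note that $E\|TG\iota/n\|^2\le CJ/(nt)$. Together these give
$$\big\|T\big[n^{-1}G(I-\bar H)G'-A\big]T\big\|=O_p\Big(\sqrt{\tfrac{J}{nt}}+\tfrac J{nt}\Big), \tag{A.6}$$
and $\|TG\|^2/n=O_p(1+\gamma/t)$. The cross term satisfies
$$n^{-1}\|TG\Pi Z'T\|\le\frac{\|TG\|}{\sqrt n}\cdot\frac{\|Z\Pi\|}{\sqrt{nt}}=O_p\big(\sqrt{\gamma/t}+\gamma/t\big).$$
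The approximation error in (A.3) and the term $ZP_lZ'-k_lI$ contribute at most $C\eta_l/t$. Hence
$$\|T[W(P_l)-A]T\|=O_p\big(\sqrt{\gamma/t}+\eta_l/t\big),\qquad l\in\{l^*,\bar l\}. \tag{A.7}$$

*Step 3: selected resolution.* Let $l>l^*$. This can only happen if $\epsilon\le\sqrt\gamma$, so $k_l\epsilon/n\le C\sqrt{\gamma K_l/n}\le C\eta_l$. Moreover $W(P_l)-W(P_{l^*})=W(P_l-P_{l^*})$, and $P_l-P_{l^*}\preceq I-\bar H-P_{l^*}$.

Thus (A.3)–(A.5) give $\|\hat A_l-\hat A_{l^*}\|\le C\eta_l$, with $C$ independent of $a_2$. For $a_2\ge C$, the definition of $\hat l$ yields
$$\hat l\le l^*,\qquad \|\hat A-\hat A_{l^*}\|\le C\eta,\qquad \tau\le C\eta. \tag{A.8}$$
By (A.5), (A.7) and (A.8),
$$\pm(\Sigma_u^{-1/2}\hat\Sigma^f\Sigma_u^{-1/2}-A)\preceq\delta(A+tI),\qquad \delta=O_p\big(\sqrt{\gamma/t}+\eta/t\big).$$
Multiplying on both sides by $\Sigma_u^{1/2}$ gives the claim. **Q.E.D.**

For the main theorem, put
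$$B=OAO',\qquad D=\|(I+\hat A^{Th})^{-1}-(I+B)^{-1}\|,$$
$$e(t)=\|(B+tI)^{-1/2}(\hat A-B)(B+tI)^{-1/2}\|.$$
Always $D\le2$. Let $r$ be the number of eigenvalues of $A$ above $\kappa$. By (O) and (6), on $\mathcal E$,
$$\lambda_k(B)\ge\Lambda/2\ \ (k\le r),\qquad 0\le\lambda_k(B)\le2\kappa\ \ (k>r). \tag{A.9}$$

**Lemma A.3.** Let $z=\max_{k>r}|\lambda_k(\hat A^{Th})|$, with $z=0$ if $r=J$. If (A.9) holds and $\Lambda<\infty$, then
$$D\le C\{e(\Lambda)+\tau/\Lambda+\kappa+z\}.$$

**Proof of Lemma A.3.** Since $D\le2$, we may assume that $e=e(\Lambda)$, $\tau/\Lambda$ and $2\kappa$ are at most $1/40$. By definition,
$$(1-e)(B+\Lambda I)\preceq\hat A+\Lambda I\preceq(1+e)(B+\Lambda I).$$
So the first $r$ eigenvalues of both $B$ and $\hat A$ are at least $\Lambda/4>\tau$, and the others lie in $[-\Lambda/16,\Lambda/16]$. The matrices $V=\Lambda(B+\Lambda I)^{-1}$ and $\hat V=\Lambda(\hat A+\Lambda I)^{-1}$ therefore have spectra in $[0,4/5]\cup[16/17,16/15]$. Inverting the display gives $\|\hat V-V\|\le2e$.

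On $[-1,9/10]$, the function $x/\{x+\Lambda(1-x)\}$ has denominator at least $\Lambda/10$. Hence it and its first two derivatives are bounded uniformly in $\Lambda\ge1$. Using fixed smooth cutoffs, choose $\phi$ supported in $[-1,2]$, equal to this function on $[0,4/5]$ and to one on $[16/17,16/15]$, with $C^2$ norm at most $C$.

By the Cauchy–Schwarz inequality and Plancherel's identity, the Fourier transform of $\phi$ satisfies $\int|\xi||\hat\phi(\xi)|d\xi\le C$. Also $\|\exp(i\xi\hat V)-\exp(i\xi V)\|\le|\xi|\|\hat V-V\|$. Fourier inversion gives $\|\phi(\hat V)-\phi(V)\|\le Ce$.

Finally, $\phi(\Lambda/(\Lambda+x))$ equals $1/(1+x)$ for $x\ge\Lambda/4$, and equals one for $|x|\le\Lambda/16$. Hence
$$\|\phi(\hat V)-(I+\hat A^{Th})^{-1}\|\le2z,\qquad \|\phi(V)-(I+B)^{-1}\|\le2\kappa.$$
The triangle inequality completes the proof. **Q.E.D.**

**Proof of Theorem 3.** On $\mathcal E$, the resolvent identity gives $\|(\Sigma^f+\hat\Sigma_u)^{-1}-\Sigma_y^{-1}\|\le C\epsilon$. Since $(\Sigma^f+\hat\Sigma_u)^{-1}=\hat\Sigma_u^{-1/2}(I+B)^{-1}\hat\Sigma_u^{-1/2}$,
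$$\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|\le C(D+\epsilon). \tag{A.10}$$
Theorem 2 and $\Sigma_u\preceq2\hat\Sigma_u$ give $e(t)=O_p(\sqrt{\gamma/t}+\eta/t)$.

*Step 1: a first-order expansion.* By (A.4), (A.5) and (A.8), $\hat A\succeq-C\eta I$. Therefore
$$\nu:=\|\hat A^{Th}-\hat A\|\le\max\{\tau,-\lambda_J(\hat A)\}\le C\eta.$$
Let $R=(I+B)^{-1}$, $\Delta=\hat A^{Th}-B$ and $F=R^{1/2}\Delta R^{1/2}$. Then $(I+\hat A^{Th})^{-1}=R^{1/2}(I+F)^{-1}R^{1/2}$, and
$$D\le\|R\Delta R\|+8\|F\|^2.$$
This follows from the Neumann series if $\|F\|\le1/2$, and from $D\le2$ otherwise.

Take $t=\kappa+1/\Lambda+\gamma$. By (A.9), every eigenvalue $x$ of $B$ satisfies $(x+t)/(1+x)^2\le3t$. Hence $\|R\Delta R\|\le3te(t)+\nu$. Also $\|F\|\le e(1)+\nu=O_p(\sqrt\gamma+\eta)$. Since $D\le2$ allows us to assume $\eta\le1$, we obtain
$$D=O_p\big(\sqrt{\gamma/\Lambda}+\sqrt{\kappa\gamma}+\rho+\gamma+\epsilon\big). \tag{A.11}$$

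*Step 2: the threshold removes the noise.* Fix $\alpha\in(0,1)$. Let $N$ project onto the last $J-r$ eigenvectors of $A$. Apply Lemma A.1(ii) to the vectors $Ng_i$, with $\sigma^2=\kappa$ and $R^2\le CJ$, and choose $L$ large in terms of $\alpha$. By Markov's inequality, with probability at least $1-\alpha$,
$$\max_{k>r}\lambda_k(GG'/n)\le\|NG\|^2/n\le C_\alpha\kappa+\gamma.$$
On this event, (A.4), (A.5) and (O) give, for all $l$,
$$\max_{k>r}|\lambda_k(\hat A_l)|\le C_1\eta_l+C_\alpha(\kappa+\epsilon),$$
where $C_1$ depends on neither $\alpha$ nor $a_2$. Take $a_2\ge2C_1$. An eigenvalue $x$ of $\hat A$ with index above $r$ that survives the threshold then satisfies $|x|\le|x|/2+C_\alpha(\kappa+\epsilon)$. The thresholding map is nondecreasing and does not increase moduli, so $z=O_p(\kappa+\epsilon)$.

If $\Lambda=\infty$, then $r=0$ and $D\le2z+2\kappa$. Otherwise use Lemma A.3. We may assume $\gamma\le\Lambda$, and then (3) gives $\eta/\Lambda\le2\sqrt{\gamma/\Lambda}+\epsilon$. In both cases
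$$D=O_p\big(\sqrt{\gamma/\Lambda}+\kappa+\epsilon\big). \tag{A.12}$$
Considering $\gamma\le\kappa$ and $\gamma>\kappa$ separately shows that
$$\min\{\kappa,\sqrt{\kappa\gamma}+\rho+\gamma\}\le2\min\{\kappa,\sqrt{\kappa\gamma}+\rho\}.$$
So (A.10)–(A.12) give the rate $\epsilon+\Psi$.

*Step 3: the error is also $O_p(\sqrt\gamma)$.* The error is bounded on $\mathcal E$, so we may assume that $\gamma$ is below a small constant. Then $\hat A\succeq-\frac12I$ for large $n$, and $\nu\le\tau$. The definition of $\hat l$ gives
$$\|\hat A^{Th}-\hat A_{\bar l}\|\le2a_2\eta_{\bar l}\le C\sqrt\gamma.$$
The sample covariance matrix is
$$S=\hat\Sigma_u^{1/2}\Big(\hat A_{\bar l}+\tfrac{n-1}nI\Big)\hat\Sigma_u^{1/2}=\Sigma_u^{1/2}\Big(W(P_{\bar l})+\tfrac{n-1}nI\Big)\Sigma_u^{1/2}.$$
The first form gives $\pm(\hat\Sigma_y-S)\preceq C\sqrt\gamma\,\Sigma_y$. The second form and (A.7) with $t=1$ then give $\pm(\hat\Sigma_y-\Sigma_y)\preceq\delta\Sigma_y$, with $\delta=O_p(\sqrt\gamma)$. The error of the inverse is at most $2\delta/c_0$ if $\delta\le1/2$, and is bounded otherwise. So it is at most $C\delta$.

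The theorem follows from $\min\{\epsilon+\Psi,\sqrt\gamma\}\le\min\{\epsilon,\sqrt\gamma\}+\Psi$. **Q.E.D.**

**Proof of Proposition 1.** Let $F$ and $\hat F$ be $n^{-1/2}$ times the $J\times n$ matrices of true and fitted values, centered by their sample means. The Frobenius norm bound gives $\|\hat F-F\|=O_p(\sqrt J\omega_n)$. With probability tending to one, $U=\hat\Sigma_u^{Th}\succeq c_0I/2$. Now
$$(U+\hat F\hat F')^{-1}-(U+FF')^{-1}=(U+\hat F\hat F')^{-1}\big[\hat F(F-\hat F)'+(F-\hat F)F'\big](U+FF')^{-1}.$$
Since $\|(U+FF')^{-1}F\|\le\|U^{-1/2}\|$ for every matrix $F$, this difference is $O_p(\sqrt J\omega_n)$. Replacing $U$ by $\Sigma_u$ costs $O_p(s\omega_n)$. Replacing $FF'$ by $\Sigma^f$ costs $O_p(\sqrt{J/n})$. This last bound follows from (A.6) with $t=1$, which uses only Lemma A.1, and the inversion argument in Step 3 above. **Q.E.D.**

## B Proofs of the Lower Bounds and Their Consequences

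Throughout, $X_i$ is uniform on $[-1,1]^d$. We use the following standard facts (see Tsybakov, 2009, Chapter 2).

- Total variation distance is at most $\frac12\sqrt{\chi^2}$, and at most the Hellinger distance.
- *Le Cam.* Suppose two mixtures are within total variation $1/2$, and their targets are at least $2\delta$ apart. Then every estimator errs by $\delta$ or more, with probability at least $1/4$, at some component.
- *Assouad.* Let $\theta$ be uniform on $\{0,1\}^m$. Suppose that for each $j$ the laws of the data given $\theta_j=0$ and $\theta_j=1$ are within total variation $1/2$. Then the Hamming error $\mathrm H$ of any estimator has mean at least $m/4$. Since $\mathrm H\le m$, it follows that $P(\mathrm H\ge m/8)\ge1/8$.

For centered normal densities $\varphi_k$ with covariance matrices $\Sigma_k=\Sigma_0+\Delta_k$, $\Delta_0=0$, direct integration gives
$$\int\frac{\varphi_1\varphi_2}{\varphi_0}=\det(I-\Sigma_0^{-1}\Delta_1\Sigma_0^{-1}\Delta_2)^{-1/2}, \tag{B.1}$$
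provided that all three covariance matrices have spectra in $[3/4,5/4]$. For independent uniform $\xi,\tilde\xi\in\{\pm1\}^J$, the variable $\xi'\tilde\xi/\sqrt J$ has moment generating function bounded by the standard normal one. Hence
$$E\exp\{x(\xi'\tilde\xi)^2/(2J)\}\le(1-x)^{-1/2},\qquad0\le x<1. \tag{B.2}$$

**Proof of Theorem 4.** It suffices to prove the bound for each term separately.

*Step 1: one linear factor.* Let $0<\lambda\le J/8$, $m=\lfloor J/2\rfloor$ and $0<h\le1/2$. For $\theta\in\{0,1\}^m$ put
$$v_\theta=m^{-1/2}\big(\sqrt{1-h^2}\,\iota',\ h(2\theta-\iota)'\big)',\qquad f_0(x)=\sqrt{3\lambda}\,x_1v_\theta,$$
adding a zero coordinate if $J$ is odd. All slopes are at most one in modulus, so Assumption 1 holds. Take independent standard normal errors. Then $A=\lambda v_\theta v_\theta'$ and
$$\Sigma_y^{-1}=I-\frac{\lambda}{1+\lambda}v_\theta v_\theta'.$$

Flipping $\theta_j$ shifts one return by $2h\sqrt{3\lambda/m}\,x_1$. The squared Hellinger distance between the two samples is therefore at most $Cn\lambda h^2/m$. This bound uses only finite Fisher information, so it also holds for bounded errors with a squared cosine density. Assouad's condition holds for $h=\min\{1/2,c\sqrt{m/(n\lambda)}\}$.

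Let $v=m^{-1/2}(\iota',0')'$. Coordinate $m+j$ of $\Sigma_y^{-1}v$ equals
$$-\frac{\lambda}{1+\lambda}\sqrt{1-h^2}\,h(2\theta_j-1)/\sqrt m.$$
Estimating $\theta$ from the signs of $\tilde\Omega v$ gives $\|\tilde\Omega-\Sigma_y^{-1}\|\ge c\frac{\lambda}{1+\lambda}h\sqrt{\mathrm H/m}$. We obtain the lower bound
$$c\,\frac{\lambda}{1+\lambda}\min\Big\{1,\sqrt{\frac{J}{n\lambda}}\Big\}.$$
The choice $\lambda=\kappa$, if $\kappa>0$, gives the term $\min(\kappa,\sqrt{\kappa\gamma})$. If $\Lambda\le J/8$, the choice $\lambda=\Lambda$ gives $\min(1,\sqrt{\gamma/\Lambda})$. If $\Lambda>J/8$, that term is at most $\sqrt{8/n}$ and is covered by Step 3.

*Step 2: one oscillating factor.* We combine the random bumps of nonparametric testing (Ingster and Suslina, 2003) with a random loading vector. Fix a nonzero smooth $\psi$ supported in $(-1,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $L=\lceil K^{1/d}\rceil$. Divide $[-1,1]^d$ into $L^d$ equal cubes with centers $x_a$, and put $\psi_a(x)=\psi(L(x-x_a))$.

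For independent uniform signs $\xi_j,\zeta_a$ and $\lambda=c_1\min(\kappa,\rho)$, set
$$f_0(x)=\sqrt{\lambda/J}\ \xi\sum_a\zeta_a\psi_a(x),\qquad u_i\sim N(0,I).$$
By (3), $\sqrt{\lambda/J}\le\sqrt{c_1}K^{-\beta/d}\le C\sqrt{c_1}L^{-\beta}$. So Assumption 1 holds for small $c_1$. Also $A=c_\psi\lambda\xi\xi'/J$, where $c_\psi=E\psi(X_1)^2\in(0,1]$. Thus (6) holds, and $\|\Sigma_y^{-1}-I\|\ge c_\psi\lambda/2$.

Compare this mixture with $f_0=0$, conditionally on the factors. Put $n_a=\sum_i\psi_a(X_i)^2$ and $V=\sum_an_a^2$. If $\lambda^2V<J$, averaging over $\zeta,\tilde\zeta$ and using (B.2) gives
$$1+\chi^2=E\exp\Big(\frac\lambda J\xi'\tilde\xi\sum_a\zeta_a\tilde\zeta_an_a\Big)\le E\exp\Big(\frac{\lambda^2V(\xi'\tilde\xi)^2}{2J^2}\Big)\le\Big(1-\frac{\lambda^2V}J\Big)^{-1/2}.$$
Counting pairs of observations in the same cube gives $EV\le n+n^2/L^d\le2J/\rho^2$. So $\lambda^2V/J\le1/2$ outside an event of probability at most $4c_1^2$. The total variation distance is then at most $1/3+4c_1^2\le1/2$, for $c_1\le1/5$. Le Cam's bound gives the term $\min(\kappa,\rho)$.

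*Step 3: sparse error covariance.* We adapt the construction of Cai and Zhou (2012), giving the details because we impose no relation between $J$ and $n$. Let $f_0=0$, and put
$$k=\min\{\lfloor(s-1)/2\rfloor,\lfloor\sqrt J\rfloor\},\qquad q=\lfloor J/(2k)\rfloor\ge J/(4k),\qquad m=kq,$$
$$a^2=\min\Big\{\frac1{64k^2},\ \frac{\log(1+q/(4k))}{4n}\Big\}.$$
Divide $m$ columns into $k$ groups of size $q$. Let $\Gamma$ be uniform on the $m\times m$ binary matrices in which every row has exactly one entry $1$ in each group, and every column sum is at most $2k$. A cyclic assignment shows that such matrices exist.

For an independent uniform $\theta\in\{0,1\}^m$, put $\Theta=a\operatorname{diag}(\theta)\Gamma$. Take normal errors with
$$\Sigma_u=I+\begin{pmatrix}0&\Theta\\\Theta'&0\end{pmatrix},$$
where the second matrix is padded with zeros. Its absolute row sums are at most $2ka\le1/4$, and $2k+1\le s$. So these distributions belong to the class.

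Fix $j$, and condition on the other coordinates of $\theta$ and the other rows of $\Gamma$. In each group, fewer than $q/2$ columns already have sum $2k$. Row $j$ chooses uniformly among the remaining columns, independently across groups. Let $b\in\{0,1\}^J$ indicate the coordinates of the chosen columns.

If $\theta_j=0$, the covariance matrix $\Sigma_0$ does not depend on $b$, and $\Sigma_0e_j=e_j$ for the $j$-th unit vector $e_j$. If $\theta_j=1$, it is $\Sigma_0+a(e_jb'+be_j')$. By (B.1), with an independent copy $\tilde b$,
$$1+\chi^2=E(1-a^2b'\Sigma_0^{-1}\tilde b)^{-n}.$$
By the Neumann series, $\Sigma_0^{-1}$ has absolute row and column sums at most $2$. Let $y$ be the vector of absolute values of $\Sigma_0^{-1}b$. Its entries are at most $2$, and their sum is at most $2k$. In particular $a^2y'\tilde b\le1/2$.

Now use $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/2$, independence across groups, and the convexity bound $e^{2na^2x}-1\le\frac x2(e^{4na^2}-1)$ on $[0,2]$. We get
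$$1+\chi^2\le E\exp(2na^2y'\tilde b)\le\exp\Big\{\frac{2k}q\big(e^{4na^2}-1\big)\Big\}\le e^{1/2}.$$
So Assouad's condition holds.

Given $\tilde\Omega$, choose the member $(\hat\theta,\hat\Gamma)$ of the family whose precision matrix is closest to it. Since $\Theta\iota=ak\theta$,
$$\|\tilde\Omega-\Sigma_y^{-1}\|\ge c\|\hat\Theta-\Theta\|\ge c\,ak\sqrt{\mathrm H/m}.$$
Finally, $q/(4k)\ge J/(16k^2)$. Either $s/4\le k\le s$, or $k=\lfloor\sqrt J\rfloor$; in the second case use $s^2\log(1+J/s^2)\le J$. In both cases
$$ak\ge c\min\big\{1,\ s\sqrt{\log(1+J/s^2)/n}\big\}.$$
**Q.E.D.**

**Proof of Corollary 1.** (i) Here $\epsilon=s\sqrt{\log J/n}$ for large $n$, and the error of (5) is bounded on $\mathcal E$. The quantity $s^2\log(1+J/s^2)$ is at least $(1-2a)s^2\log J$ if $s\le J^a$, and is always at least $\min(s^2,J)\log2$. Compare Theorems 3 and 4.

(ii) By the same theorems and $\epsilon\to0$, uniform consistency is equivalent to $\Psi\to0$. Moreover,
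$$\min(\kappa,\gamma)\le\min\{\kappa,\sqrt{\kappa\gamma}+\rho\}\le\min(\kappa,2\sqrt\gamma).$$

(iii) The quantity $\rho$ is nonincreasing in $\beta$. At $\beta=d$ it is at most $\gamma^{3/5}(n^{-1/2})^{2/5}\le\gamma+n^{-1/2}$. The term $\gamma$ is absorbed as after (A.12), and $n^{-1/2}$ is absorbed by the first term of the rate. Steps 1 and 3 of the proof of Theorem 4 use only linear functions, which proves the first claim.

For $\beta<d$, take $J=\lceil\sqrt n\rceil$, $s=3$, $\Lambda=\infty$ and $\kappa=\rho$. Then $\rho\ge n^{-1/2+\delta}$ for some $\delta>0$, and Theorem 4 gives the lower bound $c\rho$. In the linear submodel, Theorem 3 applied with smoothness $d$ gives the rate $\sqrt{\log n/n}+(\kappa n^{-1/2})^{1/2}$. This is smaller than $\rho$ by a power of $n$. **Q.E.D.**

**Proof of Proposition 2.** Take $J=\lceil\log n\rceil$, $s=\lfloor J^{1/3}\rfloor$, $\Lambda=\infty$ and $\lambda=\frac14\sqrt{J/n}$. Assumption 3 holds, and Theorem 3 gives the upper bound.

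*Step 1: a dense spike as a sparse matrix plus a small one.* For large $n$ there is a symmetric matrix $U$ with zero diagonal, at most $s-1$ nonzero entries per row, and
$$\|U-\iota\iota'/J\|\le\delta:=C\sqrt{\log J/s}\to0.$$
To see this, take $2/s$ times the adjacency matrix of a random graph with edge probability $s/(2J)$. By Chernoff's bound, all degrees are below $s$ with probability tending to one. By the matrix Bernstein inequality (Tropp, 2012), the centered adjacency matrix has norm at most $C(\sqrt{s\log J}+\log J)$ with probability tending to one.

Set $\kappa=4\lambda\delta$, so that (2) is $o(\sqrt{J/n})$. For uniform $\xi\in\{\pm1\}^J$ and $D_\xi=\operatorname{diag}(\xi)$, put
$$\Sigma_u=(1-\lambda\delta)I+\lambda D_\xi UD_\xi,\qquad W=\lambda\delta I+\lambda D_\xi(\iota\iota'/J-U)D_\xi.$$
Then $0\preceq W\preceq2\lambda\delta I$, $\|\Sigma_u-I\|\to0$, and $\Sigma_u+W=I+\lambda\xi\xi'/J$.

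*Step 2: a factor component with covariance close to $W$.* Choose $1<b<d/(4\beta)$ and $L=\lceil n^{b/d}\rceil$. Take a smooth compactly supported $\psi$ with $\sum_{a\in\mathbb Z^d}\psi(x-a)^2=1$. For independent $\zeta_a\sim N(0,I_J)$, let
$$\zeta(x)=\sum_a\zeta_a\psi(Lx-a),\qquad f_0=W^{1/2}\zeta,\qquad u_i\sim N(0,\Sigma_u).$$
The Hölder norms of the $f_{0,j}$ are at most $C\sqrt\lambda L^\beta\max_a\|\zeta_a\|$, where the maximum runs over $O(L^d)$ indices. This is $o_p(1)$, because $b\beta/d<1/4$.

The field $\zeta$ is standard normal at each point, and is independent at distances above $C/L$. So, entry by entry, its first and second moments under the law of $X_1$ have the standard normal values as their means, and have variances $O(L^{-d})$. Hence $\|\Sigma^f-W\|=o_p(\lambda\delta)$. With prior probability tending to one, the distribution belongs to $\mathcal P(s,\kappa,\infty)$ and $\|\Sigma_y^{-1}-I\|\ge\lambda/2$.

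*Step 3: comparison with pure noise.* Given $\xi$ and the factors, the stacked returns are centered normal with covariance matrix
$$I_n\otimes(I+\lambda\xi\xi'/J)+(R-I_n)\otimes W,\qquad R_{ii'}=\sum_a\psi(LX_i-a)\psi(LX_{i'}-a).$$
The second summand has expected squared Frobenius norm at most $Cn^2L^{-d}J\lambda^2\le CJ^2n^{1-b}\to0$. By the normal Kullback–Leibler formula and Pinsker's inequality, deleting it changes the law by $o(1)$ in total variation.

Compare the remaining mixture with $f_0=0$, $\Sigma_u=I$. By (B.1) and (B.2),
$$1+\chi^2=E\{1-\lambda^2(\xi'\tilde\xi/J)^2\}^{-n/2}\le(1-2n\lambda^2/J)^{-1/2}=(7/8)^{-1/2}.$$
Conditioning the prior on the event of Step 2 costs a further $o(1)$. Le Cam's bound gives an error of at least $\lambda/4$ with probability at least $1/4$. **Q.E.D.**

**Proof of Theorem 5.** The upper bounds use smoothness only through boundedness and (4), for nested spaces that contain the constants. The additive spaces satisfy (4) with dimension at most $C2^l$. For the lower bound, use the constructions for $d=1$ as functions of $x_1$. The other factors are then independent of the rest of the data and carry no information. The proof of Corollary 1 is unchanged. **Q.E.D.**
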